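# The Effective Depth of Orthonormal Graph Convolutional Networks and the Estimation of Their Expected Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthonormal weights keep the robustness bounds of a Graph Convolutional Network (GCN) from growing exponentially with its depth. We determine how much of that depth such a network can use. In a ReLU GCN with $L$ layers and weights of spectral norm at most one, the aggregations can be regrouped into $O(\delta^{-2}\log L)$ linear blocks while changing the output by at most $\delta\|X\|_F$. No weight is modified, the same regrouping works for every graph, width and input, and its error bound is sharp up to a constant. If general graph filters are allowed, then $(\log L)^{1/2+o(1)}$ rounds of filtering are necessary and sufficient at fixed accuracy. The lower bound holds against networks with arbitrary widths, filters and nonlinearities. As an application, expected robustness can be estimated to fixed accuracy with $L^{1+o(1)}$ local operations, whatever the size and degrees of the graph.

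## 1 Introduction

A GCN (Kipf & Welling, 2017) alternates an aggregation over neighbors with a transformation at each node. Abbahaddou et al. (2024) bounded the probability that a perturbation noticeably changes its output, in terms of the product of the weight norms. This led them to GCORN, a GCN with orthonormal weights, intended to gain robustness without losing expressive power. They also proposed to measure that probability by sampling perturbations.

Two questions remain. The first is what the constraint does to depth. An $L$-layer network alternates $L$ times between propagation and nonlinear computation. How many of these alternations matter when the weights cannot amplify a signal? The second is computational. Each sampled perturbation requires a pass over the whole graph, and the standard guarantee for local sampling has a cost exponential in $L$. Can the robustness of a deep network be measured on a graph too large to read?

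Both questions have the same source: on an undirected graph, aggregation almost commutes with every node-wise contraction, apart from an error that can be charged to the energy lost by the signal. We use this to prove four results.

**(i)** The aggregations of any such network can be regrouped into logarithmically many blocks. We determine the worst-case error of every regrouping up to a constant (Theorem 4.1).

**(ii)** With PageRank filters, $(\log L)^{1/2+o(1)}$ rounds suffice at any fixed accuracy (Theorem 4.2).

**(iii)** The exponent $1/2$ is optimal, already for ReLU networks with exactly orthonormal weights (Theorem 4.4).

**(iv)** The output at a typical node, and hence the expected robustness, can be estimated from $\exp((\log L)^{1/2+o(1)})$ feature rows. For estimating the output, this count is optimal (Theorem 5.1 and Corollary 5.2).

## 2 Related Work

*Decoupled architectures* separate propagation from the nonlinear layers (Wu et al., 2019; Gasteiger et al., 2019; Dong et al., 2021). They perform well, although without norm constraints deep message passing is much more expressive than one bank of filters followed by a perceptron (Chen et al., 2021). We know of no earlier theorem that decouples a nonlinear GCN uniformly over graphs and inputs.

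*Oversmoothing* results show that deep GCNs approach a trivial limit at a rate set by the spectral gap (Oono & Suzuki, 2020; Cai & Wang, 2020). We use the observation of Cai and Wang that Dirichlet energy decreases through the layers. We assume no spectral gap, and the networks in our lower bound retain 90% of the norm of their input.

*Orthogonal weights* for graph networks also appear in Guo et al. (2022), and Kiani et al. (2024) make the propagation itself unitary. Norm-constrained perceptrons approximate all 1-Lipschitz maps (Goujon, 2026; Murari et al., 2026). The limitation found here therefore comes from the interaction of the constraint with aggregation.

*Local evaluation* by neighbor sampling needs about $\delta^{-2L}$ queries in the analysis of Sato et al. (2022). The general estimator for nested expectations of Syed & Wang (2023) is also exponential in depth. Polynomial dependence is known under other structure, such as weak nonlinearities (Beck et al., 2020) or optimal stopping (Chen & Goldberg, 2018).

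Our proofs borrow several ideas. Theorem 4.1 uses doubling of variables (Kuznetsov, 1976), and its error term resembles that of Nochetto et al. (2000) for gradient flows. Theorem 4.2 uses Peaceman–Rachford splitting (Lions & Mercier, 1979). Theorem 4.4 combines recursive secret sharing with the Zeno principle that many small projections can move a vector far at little loss (Kwiat et al., 1995). Its indistinguishability argument is close to the iterated conditional laws of Hoover & Keisler (1984).

## 3 Nonexpansive Networks and Expected Robustness

A graph $G$ on $n$ nodes is a symmetric nonnegative matrix $A$ with positive row sums $d_u$. Self-loops are allowed. Put $D=\operatorname{diag}(d_u)$ and $\tilde A=D^{-1/2}AD^{-1/2}$. We write $h_u$ for a row of $h$ and $|\cdot|$ for the Euclidean norm.

**Definition 3.1 (Nonexpansive GCN).** A nonexpansive GCN with $L$ layers computes $f(G,X)=h^{(L)}$, where
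$$h^{(0)}=X,\qquad h^{(\ell)}=\phi_\ell(\tilde A h^{(\ell-1)}).$$
Each update $\phi_\ell$ acts on every row, is 1-Lipschitz, and satisfies $\phi_\ell(cx)=c\,\phi_\ell(x)$ for $c\ge0$.

The main example is $\phi_\ell(x)=\operatorname{ReLU}(xW^{(\ell)})$ with $\|W^{(\ell)}\|_2\le1$, which includes GCORN with ReLU activations. For arbitrary weights, our error bounds are multiplied by $\prod_\ell\|W^{(\ell)}\|_2$. For mean aggregation $D^{-1}A$, the approximation bounds hold in the degree-weighted norm for all 1-Lipschitz updates, including those with biases (Appendix A).

**Definition 3.2 (Spectral GNN).** A spectral GNN of depth $k$ computes $g(G,X)=h^k$, where
$$h^0=\Phi_0(X),\qquad h^i=\Phi_i\big(q_{i,1}(\tilde A)h^{i-1},\dots,q_{i,m_i}(\tilde A)h^{i-1}\big).$$
The filters $q_{i,j}$ are arbitrary real functions on $[-1,1]$, and each $\Phi_i$ is an arbitrary map applied to every row.

The constant filter $1$ provides skip connections. Depth thus counts only the alternations between graph filtering and node-wise computation.

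Following Abbahaddou et al. (2024), the *expected vulnerability* of $f$ under a random attack $(\tilde G,\tilde X)$ on the same node set is
$$Adv_\sigma[f]=\mathbb P\big[d_{\mathcal Y}(f(\tilde G,\tilde X),f(G,X))>\sigma\big].$$
Their definition allows any output distance. We take
$$d_{\mathcal Y}(h,h')=\frac1n\sum_u\min\{1,|h_u-h'_u|\}\le n^{-1/2}\|h-h'\|_F.$$

## 4 The Effective Depth of Nonexpansive Graph Convolutional Networks

### 4.1 On Regrouping the Aggregations

A *schedule* $\mathbf t$ is a sequence of integers $0=t_0<\dots<t_N=L$. Put $s_j=t_j-t_{j-1}$ and $\psi_j=\phi_{t_j}\circ\dots\circ\phi_{t_{j-1}+1}$. The regrouped network $f_{\mathbf t}(G,X)=g_N$ performs all aggregations of a block before its updates:
$$g_0=X,\qquad g_j=\psi_j(\tilde A^{s_j}g_{j-1}).$$
The *mesh* of the schedule is
$$\kappa=\max_j\frac{s_j-1}{t_{j-1}+1}.$$

**Theorem 4.1.** *For every schedule,*
$$\frac{\kappa}{56(1+\kappa)}\ \le\ \sup_{f,\,G,\,X\ne0}\frac{\|f(G,X)-f_{\mathbf t}(G,X)\|_F^2}{\|X\|_F^2}\ \le\ \kappa,$$
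*where $f$ ranges over nonexpansive GCNs with $L$ layers. Consequently, for $0<\delta\le1/11$, the least number of blocks in a schedule that always has error at most $\delta\|X\|_F$ is*
$$\Theta\big(\delta^{-2}\log(1+\delta^2L)\big).$$

A block that begins at layer $t$ may therefore contain about $\delta^2t$ layers, even though its updates need not be smooth or close to the identity. The proof is in Appendix A.

### 4.2 On General Graph Filters

The regrouped network still handles its blocks one after another. A bank of filters can work on all of them at once.

**Theorem 4.2.** *Let $L\ge3$ and $0<\delta\le1/2$. For every nonexpansive GCN $f$ with $L$ layers there is a spectral GNN $g$ of depth*
$$O\Big(\delta^{-2}+\delta^{-1}\sqrt{\log L}\,\log(\delta^{-1}\log L)\Big)$$
*such that $\|f(G,X)-g(G,X)\|_F\le\delta\|X\|_F$ for all $G$ and $X$. Its filters depend only on $L$ and $\delta$.*

The construction, given in Appendix B, is explicit and uses the original updates. Both approximations hold on attacked inputs too, so they preserve robustness.

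**Corollary 4.3.** *Let $g$ be either approximation, with accuracy $\delta$. For any distribution of feature and structural attacks in which the rows of $X$ and $\tilde X$ have norm at most $B$,*
$$Adv_{\sigma+2\delta B}[g]\le Adv_\sigma[f]\le Adv_{\sigma-2\delta B}[g].$$

Indeed, $f$ and $g$ are within $d_{\mathcal Y}$-distance $\delta B$ on both inputs. Point masses are allowed, so this also covers worst-case attacks.

### 4.3 On the Depth That Cannot Be Removed

**Theorem 4.4.** *There is a constant $C$ with the following property. For $k\ge2$ and $L\ge\exp(Ck^2\log^3k)$, there are a regular graph $G$, feature matrices $X^0,X^1$ with unit rows, and a bias-free ReLU GCN $f$ such that:*

1. *$f$ has $L$ layers, width at most $L$, and weight matrices with orthonormal columns;*
2. *for $y\in\{0,1\}$, every row of $f(G,X^y)$ is within $1/10$ of the basis vector $e_y\in\mathbb R^2$;*
3. *for every spectral GNN $g$ of depth less than $k$, the matrices $g(G,X^0)$ and $g(G,X^1)$ have the same multiset of rows.*

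The proof is in Appendix C. By the triangle inequality, such a $g$ has error at least $(1/\sqrt2-1/10)\sqrt n>0.6\|X^y\|_F$ for one of the two inputs. Hence, for every fixed $\delta\le1/2$, the spectral depth required to approximate all $L$-layer orthonormal ReLU GCNs lies between
$$\Omega\left(\frac{\sqrt{\log L}}{(\log\log L)^{3/2}}\right)\qquad\text{and}\qquad O\big(\sqrt{\log L}\,\log\log L\big).$$

## 5 Estimation of the Robustness Measure

A *local operation* is one of the following: reading a degree or a feature row, sampling a neighbor in proportion to its edge weight, applying one update to one vector, or adding or scaling vectors.

**Theorem 5.1.** *Fix $0<\delta\le1/2$. For every nonexpansive GCN with $L$ layers there is a randomized estimator $\hat f$ such that, on every input,*
$$\mathbb E\|\hat f-f(G,X)\|_F^2\le\delta^2\|X\|_F^2.$$
*Any requested row of $\hat f$ is computed from at most*
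$$\exp\big(O_\delta(\sqrt{\log L}\,(\log\log L)^2)\big)$$
*rows of $X$, using $L^{1+o(1)}$ local operations in expectation. Conversely, for some orthonormal ReLU GCN, every estimator with this accuracy needs*
$$\exp\big(\Omega(\sqrt{\log L}/(\log\log L)^{3/2})\big)$$
*feature reads for a row in the worst case, even if it knows the graph.*

These operation counts do not depend on the number of nodes, the degrees or the widths.

**Corollary 5.2.** *Fix $0<\delta\le1/2$. Let $\tilde G=G$ and $\tilde X=X+Z$, where the rows of $X$ and $Z$ have norm at most one, and the rows of $Z$ are independent and can be sampled. With $L^{1+o(1)}$ expected local operations and noise samples, one can compute $\widehat{Adv}$ such that, with probability at least $0.99$,*
$$Adv_{\sigma+\delta}[f]-\delta\le\widehat{Adv}\le Adv_{\sigma-\delta}[f]+\delta.$$

This includes the uniform distribution on $\{\max_u|Z_u|\le\epsilon\}$ with $\epsilon\le1$, a noise model of Abbahaddou et al. (2024). Both results are proved in Appendix D.

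## 6 Conclusion

At fixed accuracy, an orthonormal GCN with $L$ layers can use $(\log L)^{1/2+o(1)}$ alternations of propagation and nonlinear computation, and no more. This limits its expressive power and makes its expected robustness locally computable.

The results are asymptotic, and nothing is saved when $L$ is below $\delta^{-2}$. Errors are averaged over nodes and measured relative to the input, so a particular targeted node is not covered. The node-wise maps still contain all the original weights. Directed graphs and GCNs with separate skip channels fall outside Definition 3.1. The optimal dependence on $\delta$ in Theorems 4.2 and 5.1 remains open.

# Appendix

## A Proof of Theorem 4.1

**Coordinates.** Put $P=D^{-1}A$ and $\langle h,g\rangle=\sum_ud_u\,h_u\cdot g_u$, with norm $\|\cdot\|$. The matrix $P$ is stochastic and self-adjoint, and its spectrum lies in $[-1,1]$. The updates commute with positive scalings of rows. Hence the substitution $h\mapsto D^{-1/2}h$ replaces $\tilde A$ by $P$ and the Frobenius norm by $\|\cdot\|$.

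We prove all upper bounds in these coordinates, using only that the updates are 1-Lipschitz and fix zero. For mean aggregation with biases, set $c_0=0$ and $c_\ell=\phi_\ell(c_{\ell-1})$, and replace $\phi_\ell$ by $\phi_\ell(\cdot+c_{\ell-1})-c_\ell$.

**Upper bound.** For $m\ge0$ define
$$F_m(h,g)=\sum_{u,v}d_u(P^m)_{uv}|h_u-g_v|^2=\|h\|^2+\|g\|^2-2\langle h,P^mg\rangle,$$
$$E(h)=\|h\|^2-\|Ph\|^2=\tfrac12F_2(h,h).$$
The first expression for $F_m$ gives (1) below for every update $\phi$. The second gives (2) and (3), for $m,s\ge1$.
$$F_m(\phi(h),\phi(g))\le F_m(h,g),\tag{1}$$
$$F_{m-1}(Ph,g)=F_m(h,g)-E(h),\tag{2}$$
$$F_s(h,P^sg)=\|P^s(h-g)\|^2+\sum_{i=0}^{s-1}E(P^ih).\tag{3}$$

The spectral theorem gives $E(Ph)\le E(h)$, and (1) gives $E(\phi(h))\le E(h)$. Thus $E_t:=E(h^{(t)})$ is nonincreasing. Also $E_t\le\|h^{(t)}\|^2-\|h^{(t+1)}\|^2$, so
$$\sum_{t=0}^{L-1}E_t\le\|X\|^2.\tag{4}$$

Fix a block, and write $a=t_{j-1}$, $b=t_j$ and $s=b-a$. Let $y_0=P^sg_{j-1}$ and $y_i=\phi_{a+i}(y_{i-1})$, so that $y_s=g_j$. By (3),
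$$F_s(h^{(a)},y_0)\le\|h^{(a)}-g_{j-1}\|^2+sE_a.$$
By (1) and (2), for $1\le i\le s$,
$$F_{s-i}(h^{(a+i)},y_i)\le F_{s-i+1}(h^{(a+i-1)},y_{i-1})-E_{a+i-1}.$$
Since $F_0$ is the squared distance, adding these inequalities yields
$$\|h^{(b)}-g_j\|^2-\|h^{(a)}-g_{j-1}\|^2\le\sum_{t=a}^{b-1}(E_a-E_t)\le(s-1)(E_a-E_b).$$
As $s-1\le\kappa(a+1)$, the right side is at most $\kappa\sum_{t=a+1}^bt(E_{t-1}-E_t)$. Summing over blocks and using (4),
$$\|h^{(L)}-g_N\|^2\le\kappa\Big(\sum_{t=0}^{L-1}E_t-LE_L\Big)\le\kappa\|X\|^2.$$

**Lower bound.** Assume $\kappa>0$ and choose a block $(a,b]$ attaining it. Then $s=b-a\ge2$ and $(s-1)/b=\kappa/(1+\kappa)$. Put
$$\lambda=e^{-1/b},\qquad m=1+\lceil b/(s-1)\rceil\le 3b/(s-1).$$
On $\{-1,1\}^m$ take $A_{uv}=\prod_i\frac{1+\lambda u_iv_i}{2}$ and $X_u=u/\sqrt m$. All degrees are one. The coordinates have eigenvalue $\lambda$, and their product has eigenvalue $\lambda^m$.

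Let every update be the identity except
$$\phi_{a+1}(x)=\operatorname{sign}\Big(\prod_ix_i\Big)\min_i|x_i|,\qquad\phi_b(x)=|x|.$$
The first map is continuous and 1-Lipschitz on each closed orthant, hence 1-Lipschitz. At every node, $f$ outputs $\lambda^{b+(m-1)(s-1)}/\sqrt m$ and $f_{\mathbf t}$ outputs $\lambda^b/\sqrt m$. The relative squared error is at least
$$\frac{e^{-2}(1-e^{-1})^2}{m}\ge\frac{s-1}{56b}.$$

**Number of blocks.** Choose $s_j=1+\lfloor\delta^2(t_{j-1}+1)\rfloor$, truncating the last block. Then $\kappa\le\delta^2$. In every untruncated block, $t_j+1+\delta^{-2}$ grows by a factor at least $1+\delta^2/2$. This gives $N=O(\delta^{-2}\log(1+\delta^2L))$.

Conversely, accuracy $\delta\le1/11$ forces $\kappa\le\kappa':=112\delta^2<1$. Then $t_j+1+1/\kappa'$ grows by a factor at most $1+\kappa'$ per block, so $N\ge\log(1+\kappa'L/2)/\kappa'$. ∎

## B Proof of Theorem 4.2

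We obtain error $2\delta\|X\|$, which suffices after halving $\delta$.

**Even blocks.** If $L\le\lceil\delta^{-2}\rceil+1$, take $g=f$. Otherwise keep the first $\lceil\delta^{-2}\rceil$ layers as single blocks. From a position $a\le L-2$, take as the next length the largest even integer at most $\min\{1+\delta^2(a+1),L-a\}$. At most one layer remains at the end, and it forms its own block.

The mesh is at most $\delta^2$, and there are $N=O(\delta^{-2}\log L)$ even blocks. By Theorem 4.1, it suffices to approximate the even blocks within $\delta\|x\|$ on any input $x$. Number them $1,\dots,N$ and write their computation as
$$z_1^*=x,\qquad y_j^*=Q_jz_j^*,\qquad z_{j+1}^*=\psi_j(y_j^*).$$
Here $Q_j=P^{s_j}$ has spectrum in $[0,1]$, and $\|z_j^*\|\le\|x\|$.

**One round.** Put $\theta=(N+1)^{-1/2}$. Given $a=(a_1,\dots,a_N)$, compute at each node
$$z_1=x,\qquad y_j=\frac{a_j+z_j}{1+\theta},\qquad z_{j+1}=\psi_j(y_j),\qquad b_j=z_j-(1-\theta)y_j.\tag{5}$$
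Then replace each $a_j$ by $R_jb_j$, where
$$R_j=\big((1+\theta)Q_j-I\big)\big(I-(1-\theta)Q_j\big)^{-1}=2S_j-I,\qquad S_j=\sum_{r\ge1}\theta(1-\theta)^{r-1}Q_j^r.\tag{6}$$
The eigenvalues of $R_j$ are $\frac{\theta q-(1-q)}{\theta q+(1-q)}$ with $q\in[0,1]$, so $\|R_j\|\le1$.

Set $a_j^*=((1+\theta)Q_j-I)z_j^*$. On this input, (5) returns $y^*$, $z^*$ and $b_j^*=(I-(1-\theta)Q_j)z_j^*$. Hence $a^*$ is a fixed point of a round.

**Contraction.** On $N$-tuples use the norm
$$\|a\|_w^2=\sum_{j=1}^N(1-\theta^2)^{j-1}\|a_j\|^2.$$
Its weights lie in $[1/e,1]$, and $\|a^*\|_w,\|b^*\|_w\le\sqrt N\|x\|$.

Let $\Delta$ denote the difference between two runs of (5) with the same $x$, and write $z=(z_1,\dots,z_N)$. Since $\Delta z_1=0$ and $\|\Delta z_{j+1}\|\le\|\Delta y_j\|$, we have $\|\Delta z\|_w^2\le(1-\theta^2)\|\Delta y\|_w^2$. Expanding $\Delta a=(1+\theta)\Delta y-\Delta z$ and $\Delta b=\Delta z-(1-\theta)\Delta y$ gives
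$$(1+\theta)\|\Delta b\|_w^2-(1-\theta)\|\Delta a\|_w^2=2\theta\big(\|\Delta z\|_w^2-(1-\theta^2)\|\Delta y\|_w^2\big)\le0.$$
Also $\|\Delta a\|_w\ge\theta\|\Delta y\|_w$. Therefore
$$\|\Delta b\|_w\le e^{-\theta}\|\Delta a\|_w,\qquad\|\Delta z_{N+1}\|\le2\theta^{-1}\|\Delta a\|_w.\tag{7}$$

Start from $a=0$, perform $k=\lceil\theta^{-1}\log(2(N+1)/\delta)\rceil$ rounds, and apply (5) once more. By (7),
$$\|z_{N+1}-z_{N+1}^*\|\le2(N+1)e^{-\theta k}\|x\|\le\delta\|x\|.$$
Each round is one spectral layer, with $x$ carried by the constant filter. The maps in (5) are positively homogeneous, so the construction transfers back to $\tilde A$. The total depth is at most $\lceil\delta^{-2}\rceil+k+1$. ∎

## C Proof of Theorem 4.4

We hide $y$ in a random experiment with $k$ generations, whose outcomes are the nodes of the graph. A spectral layer can look back through only one generation, while the GCN will decode all of them with little loss of norm. Set
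$$\beta=\lceil\log_2(100k)\rceil,\qquad m=1000\beta k,\qquad\gamma=1-10/m,\qquad\eta=(2+\sqrt2)\gamma/m.$$

### C.1 The graph and the features

To *encode a bit* $b$, draw independent uniform bits in the order $s_m,r_m,\dots,s_1,r_1$. Define $\zeta_i\in\{0,1\}^2$ by
$$\zeta_i[b]=s_i,\qquad\zeta_i[1-b]=r_i.$$
A *symbol* is a string of $\beta$ bits. To encode it, encode its bits in turn and concatenate all the $\zeta_i$. The resulting *tag* $T\in\mathbb F_2^{2m\beta}$ is uniform, whatever the symbol was. The *children* of the symbol are the symbols $HT$, where $H$ runs through all $J=2^{2m\beta^2}$ linear maps $\mathbb F_2^{2m\beta}\to\mathbb F_2^\beta$.

Generation $k$ consists of one of two fixed symbols, which we identify with $y\in\{0,1\}$. Generation $i-1$ is the list of children of the symbols of generation $i$. These symbols are encoded simultaneously and independently. Denote the list in generation $i$ by $\mathcal S_i$.

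A *level* is a simultaneous draw of one bit for each current symbol. There are $\Lambda_0=2m\beta$ levels per generation and $\Lambda=k\Lambda_0$ in total. Write $\omega_\Lambda$ for the first draw and $\omega_1$ for the last. The nodes are all outcomes $\omega=(\omega_1,\dots,\omega_\Lambda)$, with features
$$X^y_\omega=J^{-k/2}\bigoplus_{\xi\in\mathcal S_0}e_\xi.$$

Let $\Pi_\ell$ average over $\omega_1,\dots,\omega_\ell$, with $\Pi_0=I$. For an integer $p\ge2$ chosen below, define
$$A=\tilde A=I-\sum_{\ell=1}^\Lambda p^{-2\ell}(I-\Pi_\ell).$$
This matrix is symmetric and stochastic. Since $\Pi_\ell\Pi_{\ell'}=\Pi_{\max(\ell,\ell')}$, every filter $q(\tilde A)$ is a linear combination of $\Pi_0,\dots,\Pi_\Lambda$.

### C.2 Shallow spectral networks fail

For a uniform node, let $Y_i=(\mathcal S_i,\omega_1,\dots,\omega_{i\Lambda_0})$. Call a function *fixed* if it is the same for $y=0$ and $y=1$. For $i<k$, the variable $Y_i$ is a fixed function of $Y_{i+1}$. Moreover, tags are uniform. So, given all $\omega_\ell$ with $\ell>(i+1)\Lambda_0$, the variable $Y_i$ has a law $\mu_i$ that depends neither on these draws nor on $y$.

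We claim that the state $h^i$ of a spectral GNN is a fixed function of $Y_i$. This holds for $i=0$. Suppose it holds for some $i<k$.

If $\ell\le(i+1)\Lambda_0$, then $\Pi_\ell$ averages draws that do not affect $\mathcal S_{i+1}$. Thus $\Pi_\ell h^i$ is a fixed function of $Y_{i+1}$. For larger $\ell$, it is a constant determined by $\mu_i$. Every filtered copy of $h^i$ is therefore a fixed function of $Y_{i+1}$, and so is $h^{i+1}$.

For $i<k$ the law of $Y_i$ does not depend on $y$. This proves item 3.

### C.3 An ideal decoder

We decode using three operations:

- a row-wise linear contraction that sends the current rows to nonnegative vectors;
- a *merge*, which replaces each of some disjoint pairs of coordinates by its Euclidean norm;
- the averages $\Pi_1,\dots,\Pi_\Lambda$, each used once and in this order.

All are positively homogeneous. We repeatedly use the following fact. If the Gram matrix of $(v_i)$ dominates that of $(v_i')$ in the positive semidefinite order, then $v_i\mapsto v_i'$ extends to a linear contraction.

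**One bit.** Let $\tau$ be a label determined before the encoding of $b$ begins. We transform
$$e_{\tau,\zeta_m,\dots,\zeta_1}\ \longmapsto\ \gamma\,e_{\tau,b}.\tag{8}$$
For $0\le i\le m$ define a vector with coordinates $*,0,1$ by
$$w_i(b)=c_ie_*+(i\gamma/m+\eta)e_b+\eta e_{1-b},$$
where $c_i\ge0$ is chosen so that $|w_i(b)|^2=1-i\eta^2/2$. This is possible because
$$m\eta^2/2+(\gamma+\eta)^2+\eta^2\le5.9/m+(1-6.5/m)+0.6/m=1.$$
The unit vector $w_0(b)$ does not depend on $b$, so tensoring with it is a linear isometry. We do this first.

Suppose the state is $e_{\tau,\zeta_m,\dots,\zeta_i}\otimes w_{i-1}(b)$. Apply the coordinate injection that, within each label, keeps $*$ and sends $j\in\{0,1\}$ to a new coordinate $(j,\zeta_i[j])$. Then delete the two bits of $\zeta_i$ from the label by two merges. In each merged pair at most one entry is nonzero. The state is now $e_{\tau,\zeta_m,\dots,\zeta_{i+1}}$ tensored with
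$$c_{i-1}e_*+\big((i-1)\gamma/m+\eta\big)e_{(b,s_i)}+\eta e_{(1-b,r_i)}.$$

Average over the level of $r_i$. The last term becomes $\frac\eta2(e_{(1-b,0)}+e_{(1-b,1)})$. Merging $(j,0)$ with $(j,1)$ for both $j$ gives
$$c_{i-1}e_*+\big((i-1)\gamma/m+\eta\big)e_b+(\eta/\sqrt2)e_{1-b}.\tag{9}$$
Averaging over the level of $s_i$ now changes nothing.

For $b=0,1$, the vectors (9) have squared norm $1-i\eta^2/2$. Their distance is $\sqrt2\,i\gamma/m$, because $(1-1/\sqrt2)\eta=\gamma/m$. They therefore have the same Gram matrix as $w_i(0),w_i(1)$, and a linear contraction takes (9) to $w_i(b)$.

After $m$ steps the state is $e_\tau\otimes w_m(b)$. The two vectors $w_m(b)$ have equal norms, distance $\sqrt2\gamma$ and nonnegative inner product. Their Gram matrix dominates $\gamma^2I$, so a final contraction proves (8).

**One generation.** The children of a symbol with tag $T$ are represented by $v_T=J^{-1/2}\bigoplus_He_{HT}$. Distinct tags give inner product $2^{-\beta}$. Hence a contraction sends $v_T$ to $\sqrt{1-2^{-\beta}}\,e_T$.

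Apply (8) to the $\beta$ bits in reverse order of encoding. The label $\tau$ consists of the remaining part of the tag and the bits already decoded. This sends $e_T$ to $\gamma^\beta e_\xi$, where $\xi$ is the parent symbol. Do this in parallel on all direct summands.

After $k$ generations, select the coordinates of the two possible top symbols. Every node then holds $\alpha e_y$, where
$$\alpha=\big(\gamma^\beta\sqrt{1-2^{-\beta}}\big)^k\ge1-10\beta k/m-k2^{-\beta}\ge0.98.$$
The decoder has $\nu=O(\Lambda)$ operations. All its rows are nonnegative, have norm at most one, and have dimension $\exp(O(m\beta^2k))$.

### C.4 Simulation by an orthonormal GCN

Take $p=100\nu$ and use the norm $|h|_\infty=\max_\omega|h_\omega|$. ReLU layers with contractive weights are nonexpansive in this norm, so simulation errors add. We simulate each operation on its ideal input within $6/p$. Note that $|\tilde Ah-h|_\infty\le4/p^2$ whenever $|h|_\infty\le1$.

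*Linear maps.* One layer suffices, with error at most $4/p^2$.

*Merges.* Rotate each pair clockwise by $\pi/(2p)$, apply ReLU, and repeat $p$ times. A vector in the nonnegative quadrant ends on the first axis. Its length is multiplied by a factor between $\cos^p(\pi/(2p))\ge1-2/p$ and $1$. The $p$ intervening aggregations add error at most $4/p$. The second coordinate is then retired.

*Averages.* The input to $\Pi_\ell$ satisfies $\Pi_{\ell-1}h=h$. Use $t=p^{2\ell+1}$ layers with identity weights, which compute $\tilde A^th$. Let $A_\ell=I-\sum_{i\le\ell}p^{-2i}(I-\Pi_i)$. This matrix is stochastic and differs from $\tilde A$ by at most $4p^{-2\ell-2}$ in the induced norm. Hence $|\tilde A^th-A_\ell^th|_\infty\le4/p$. Also
$$A_\ell^th=\Pi_\ell h+(1-p^{-2\ell})^t(h-\Pi_\ell h),$$
and the last term has norm at most $2e^{-p}\le2/p$.

Every output row is thus within $0.06+0.02<1/10$ of $e_y$, proving item 2. The depth is at most $\nu p^{2\Lambda+1}=\exp(O(k^2\log^3k))$. Appending identity layers reaches any larger $L$ and preserves item 2.

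To obtain item 1, replace each of the at most $\nu$ contractions $W$ by its standard orthogonal dilation
$$\begin{pmatrix}W&(I-WW^\top)^{1/2}\\(I-W^\top W)^{1/2}&-W^\top\end{pmatrix}.$$
Supply its extra inputs from fresh zero columns appended to $X^y$, and retire its extra outputs. All weights act as the identity on unused and retired coordinates, which therefore never affect the active ones. The final selection of two coordinates already has orthonormal columns. The width remains $\exp(O(k^2\log^3k))$. ∎

## D Proof of Theorem 5.1 and Corollary 5.2

**Upper bound.** Use the coordinates of Appendix A and the network of Appendix B. Its graph operations involve only the stochastic matrices $P$ and $S_j$, all of which preserve the measure $(d_u)$. By (6), a row of $S_j$ can be sampled by a random walk of expected length $s_j/\theta\le L/\theta$.

At each occurrence of such a matrix $S$, replace every row by the empirical distribution of $M$ fresh samples. For $h$ independent of the resulting matrix $\hat S$,
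$$\mathbb E\|(\hat S-S)h\|^2\le\frac1M\,\mathbb E\sum_{u,v}d_uS_{uv}|h_v|^2=\frac{\mathbb E\|h\|^2}{M}.\tag{10}$$
Consequently, $t$ sampled ordinary layers on a fixed input $x$ have root mean square error at most $((1+M^{-1/2})^t-1)\|x\|$.

For the rounds (5)–(6), the exact iterates satisfy $\|b\|_w\le\|b^*\|_w+\|a^*\|_w\le2\sqrt N\|x\|$. Let $\varepsilon_i$ be the root mean square distance, in $\|\cdot\|_w$, between the sampled and exact values of $a$ after $i$ rounds. By (7) and (10),
$$\varepsilon_{i+1}\le\varepsilon_i+2M^{-1/2}\big(\varepsilon_i+2\sqrt N\|x\|\big).$$
Sampling therefore changes the output of the $k$ rounds by at most
$$4\theta^{-1}\sqrt N\big((1+2M^{-1/2})^k-1\big)\|x\|$$
in root mean square.

Consider the three parts of the regrouped network: the initial layers, the even blocks and the possible last layer. For some $M$ polynomial in $N/\delta$, each is estimated within $2\delta\|x\|$ on every fixed input $x$. Each exact part is 1-Lipschitz and fixes zero, and the parts use independent samples. Their composition thus has error at most $((1+2\delta)^3-1)\|X\|$. Adding the error from Theorem 4.1 and rescaling $\delta$ gives the stated accuracy.

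Generate rows and samples only when they are needed. A row in any round depends on at most $NM+1$ rows of the previous round. The number of feature reads is at most
$$(NM+1)^{k+\lceil\delta^{-2}\rceil+1}=\exp\big(O_\delta(\sqrt{\log L}\,(\log\log L)^2)\big).$$
Each evaluated row needs at most $L$ updates and $NM$ walks of expected length at most $L/\theta$. The expected number of local operations is $L^{1+o(1)}$.

**Lower bound.** Use Appendix C, and relabel the nodes by
$$\pi(\omega)_\ell=\omega_\ell\oplus\rho_\ell(\omega_{\ell+1},\dots,\omega_\Lambda),$$
where $\oplus$ is bitwise addition and all values of all the shifts $\rho_\ell$ are independent and uniform. This permutation commutes with every $\Pi_\ell$. Hence item 2 of Theorem 4.4 also holds for the random input $X^y\circ\pi$.

An *$i$-cell* is a set of nodes sharing all $\omega_\ell$ with $\ell>i\Lambda_0$. Its features are determined by its list $\mathcal S_i$ and its internal shifts. We claim that the joint law of fewer than $2^i$ prescribed rows in an $i$-cell does not depend on its list.

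For $i=0$ the claim is vacuous. For $i>0$, at most one $(i-1)$-subcell contains $2^{i-1}$ or more of the prescribed rows. Given the lists of all subcells, their features are independent. By induction, all the other subcells contribute laws that do not depend on these lists. The list of the exceptional subcell is generated from uniform bits, so its law does not depend on $\mathcal S_i$. This proves the claim.

Thus any fewer than $2^k$ prescribed rows have the same law for $y=0$ and $y=1$. The same holds for the transcript of an adaptive algorithm: once its coins are fixed, each transcript is an event about a prescribed set of rows. With fewer than $2^k$ reads, its answer at a uniform node therefore has a law independent of $y$. For one value of $y$, its root mean square error is at least $1/\sqrt2-1/10>1/2$, and so some input violates the accuracy guarantee. Taking the largest $k$ allowed by Theorem 4.4 finishes the proof. ∎

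**Proof of Corollary 5.2.** Sample the rows of $Z$ when they are first needed. Apply Theorem 5.1 with accuracy $\delta^2/12$ to $X$ and to $X+Z$. Let $\hat d$ be the average of
$$\min\{1,|\hat f(X+Z)_u-\hat f(X)_u|\}$$
over $\lceil16\delta^{-4}\rceil$ independent uniform nodes, and let $d$ be the true output distance for this $Z$. Since $\|X\|_F+\|X+Z\|_F\le3\sqrt n$,
$$\mathbb E|\hat d-d|\le\delta^2/4+\delta^2/4.$$
Markov's inequality gives $\mathbb P(|\hat d-d|>\delta)\le\delta/2$. The mean of $\mathbf 1\{\hat d>\sigma\}$ therefore lies between $Adv_{\sigma+\delta}[f]-\delta/2$ and $Adv_{\sigma-\delta}[f]+\delta/2$. Averaging $O(\delta^{-2})$ independent copies estimates this mean within $\delta/2$ with probability at least $0.99$. ∎
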